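# Distributed generalized Nash equilibria computation of nonsmooth monotone games via a single-layer anchored algorithm with optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed computation of a generalized Nash equilibrium (GNE) in games with shared affine equality or inequality constraints. The pseudo-subdifferential is only assumed to be maximally monotone, so it may be set-valued and unbounded. For this class, Yi and Pavel proved convergence of double-layer algorithms that call an unspecified Nash equilibrium solver at every iteration. We remove that solver under the same assumptions. In our center-free algorithm, an iteration costs each player one subgradient, one projection and one exchange with its neighbours. The algorithm converges to a variational GNE without knowing any constant of the game. If subgradients are bounded on bounded sets, its proximal residual after $k$ rounds is $O(\ln k/\sqrt k)$. We also determine the optimal rate with its leading constant. For subgradients bounded by $G$, the smallest residual that a deterministic method can guarantee with $T$ evaluations is $(1+o(1))\,G\ln T/(2\sqrt T)$, and our recursion attains it.

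## I. Introduction

When selfish agents share a limited resource, such as link capacity or electric power, both their costs and their feasible sets depend on the decisions of the others. The standard solution concept is the generalized Nash equilibrium (GNE), surveyed in [2]. In a large network it is desirable to compute a GNE without a coordinator, with each player keeping its cost and its share of the constraints private.

The available algorithms depend on the regularity of the pseudo-gradient or pseudo-subdifferential (PS). Strong monotonicity and Lipschitz continuity are used in [3], [4]. The distributed forward-backward-forward method of [5] allows mere monotonicity but keeps Lipschitz continuity. Recent methods weaken this to local Lipschitz continuity [6], or to Lipschitz dependence on the rivals' decisions [7]. Iterative Tikhonov regularization [8], [9] works under boundedness or Lipschitz conditions. The bundle method of [10] handles set-valued operators, but is centralized and has inner loops.

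The closest work is that of Yi and Pavel [1], whose center-free algorithms converge for every maximally monotone PS. Each of their iterations asks for the Nash equilibrium (NE) of a regularized subgame, with summable errors. The subgame solver and its stopping rule must be supplied separately, and the total work is not bounded.

Rates for residuals have mostly been studied outside games. Recursive regularization [11] reaches accuracy $\varepsilon$ with $\varepsilon^{-2}$ evaluations, up to logarithmic factors, in nonsmooth convex minimization [12] and for noisy Lipschitz monotone operators [13], [14]. These analyses use nested loops, and the factor in [13] is $\ln^3(1/\varepsilon)$. In the noisy setting, the single-loop, single-call method of [15] has rate $k^{-1/4}$. Lower bounds of order $\varepsilon^{-2}$ for a related stationarity notion appear in [16].

The contributions of this paper are the following.

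(i) Under the assumptions of [1], we prove convergence to a variational GNE without solving any subgame (Theorem 1). One algorithm covers both types of constraints.

(ii) When subgradients are bounded on bounded sets, accuracy $\varepsilon$ takes $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ rounds in total.

(iii) With a prescribed number of evaluations, the recursion is asymptotically optimal among deterministic subgradient methods, including the logarithm and the constant (Theorems 2 and 3). The lower bound also applies to centralized methods and to methods with inner loops.

We use the operator reformulation of [1]. The moving anchor in our recursion is a discrete, time-varying relative of the Heavy Anchor dynamics of Gadjov and Pavel [17]. Its geometrically growing weight is the idea of [11], [13], and the experiments of [13] use a related single-loop scheme without analysis. Our additions are the estimate in Lemma 2, the treatment of general maximally monotone games, and the lower-bound construction.

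Section II collects preliminaries and Section III states the game. Section IV presents the algorithms and Section V analyzes them. Sections VI and VII give examples and conclusions. The lower bound is proved in the Appendix.

## II. Notations and preliminaries

Vector norms are Euclidean, and $\mathrm{col}(\cdot)$ stacks vectors. For a closed convex set $C$, $P_C$ is the projection and $N_C$ is the normal cone operator. A set-valued operator $\mathfrak A$ on $\mathbf R^d$ is monotone if $\langle x-y,u-v\rangle\ge0$ whenever $u\in\mathfrak Ax$ and $v\in\mathfrak Ay$. It is maximally monotone if, in addition, it has no proper monotone extension. Its zero set is $\mathrm{zer}\,\mathfrak A$ and its resolvent is $J_{\mathfrak A}=(\mathrm{Id}+\mathfrak A)^{-1}$.

We use three classical facts [18].

- **(F1)** The resolvent of a maximally monotone operator is single-valued, everywhere defined and nonexpansive.
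- **(F2)** If $\mathfrak A,\mathfrak B$ are maximally monotone and $\mathrm{int}(\mathrm{dom}\,\mathfrak A)\cap\mathrm{dom}\,\mathfrak B\neq\emptyset$, then $\mathfrak A+\mathfrak B$ is maximally monotone.
- **(F3)** A monotone operator is bounded on every compact subset of the interior of its domain.

## III. Game formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbf R^{n_i}$. Write $\mathbf x=\mathrm{col}(x_1,\dots,x_N)$ and $\bar\Omega=\prod_i\Omega_i$. Given the other decisions $\mathbf x_{-i}$, player $i$ solves
$$\min_{x_i\in\Omega_i} f_i(x_i,\mathbf x_{-i})\quad\text{s.t.}\quad \sum_{j=1}^N(A_jx_j-b_j)=0\ \ (\text{or}\le0).\tag{1}$$
The data $f_i$, $\Omega_i$, $A_i\in\mathbf R^{m\times n_i}$ and $b_i\in\mathbf R^m$ are private. A GNE is a profile that solves all $N$ problems simultaneously.

**Assumption 1.** Each $\Omega_i$ is closed and convex with nonempty interior. Each $f_i$ is finite on $\bar\Omega$ and is proper, lower semicontinuous and convex in $x_i$. The PS $\partial F(\mathbf x)=\prod_i\partial_if_i(x_i,\mathbf x_{-i})$ is maximally monotone.

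A convex function is subdifferentiable in the interior of its domain, so $\mathrm{int}\,\bar\Omega\subset\mathrm{dom}\,\partial F$.

Let $\mathcal K=\mathbf R^m$ for equality constraints and $\mathcal K=\mathbf R^m_+$ for inequality constraints. Consider the KKT system with a common multiplier,
$$0\in\partial_if_i(x_i,\mathbf x_{-i})+A_i^\top\lambda+N_{\Omega_i}(x_i)\ \ \forall i,\qquad \sum_i(A_ix_i-b_i)\in N_{\mathcal K}(\lambda).\tag{2}$$
If $(\mathbf x,\lambda)$ solves (2), then $\mathbf x$ is a GNE, called a *variational GNE*.

**Assumption 2.** System (2) has a solution.

*Remark 1.* Both assumptions hold in the setting of [1]. There, a variational GNE is assumed to exist, and interiority conditions provide its multiplier.

## IV. Distributed GNE computation algorithms

### A. Communication graph and algorithm variables

Each player observes the decisions that enter its own cost. All other variables are exchanged over a connected undirected graph with $M$ arbitrarily oriented edges. Its incidence matrix $V\in\mathbf R^{N\times M}$ has $V_{il}=1$ if edge $l$ enters $i$, $V_{il}=-1$ if it leaves $i$, and $V_{il}=0$ otherwise.

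Player $i$ maintains $x_i$, a local multiplier $\lambda_i\in\mathcal K$, and a variable $z_l\in\mathbf R^m$ for each edge $l$ leaving $i$. Stack these as $\varpi=\mathrm{col}(\mathbf x,\mathbf Z,\bar\lambda)$. Put $\bar V=V\otimes I_m$, $\Lambda=\mathrm{diag}(A_1,\dots,A_N)$ and $\bar b=\mathrm{col}(b_1,\dots,b_N)$, and define
$$\mathfrak A\varpi=\begin{pmatrix}\partial F(\mathbf x)+\Lambda^\top\bar\lambda\\ \bar V^\top\bar\lambda\\ \bar b-\Lambda\mathbf x-\bar V\mathbf Z\end{pmatrix},\qquad C=\bar\Omega\times\mathbf R^{mM}\times\mathcal K^N,\qquad \mathfrak M=\mathfrak A+N_C .$$
The two choices of $\mathcal K$ give the two operators of [1]. The next lemma is essentially contained there.

**Lemma 1.** Under Assumptions 1 and 2, $\mathfrak M$ is maximally monotone and has a zero. At every zero, $\bar\lambda=\mathbf 1_N\otimes\lambda$ and $(\mathbf x,\lambda)$ solves (2).

**Proof:** The operator $\mathfrak A$ is the sum of $\partial F\times\{0\}\times\{0\}$ and an affine map with skew-symmetric linear part. The interior of its domain meets $C$. Two applications of (F2) give maximality.

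At a zero, $\bar V^\top\bar\lambda=0$, so the local multipliers agree by connectivity. The first row is then the first part of (2). Summing the $N$ blocks of the third row gives the second part, because $\mathbf 1_N^\top V=0$ and $N_{\mathcal K}(\lambda)$ is a convex cone.

Conversely, let $(\mathbf x,\lambda)$ solve (2) and put $v=\sum_i(A_ix_i-b_i)$. The blocks of $\bar b-\Lambda\mathbf x+\mathbf 1_N\otimes v/N$ sum to zero, so this vector equals $\bar V\mathbf Z$ for some $\mathbf Z$. Then $\mathrm{col}(\mathbf x,\mathbf Z,\mathbf 1_N\otimes\lambda)$ is a zero. $\square$

We measure accuracy by the *proximal residual*
$$\mathrm{res}(\varpi)=\|\varpi-J_{\mathfrak M}\varpi\|.$$
It is continuous and vanishes exactly on $\mathrm{zer}\,\mathfrak M$. If $\mathrm{res}(\varpi)\le\varepsilon$, then $\varpi$ is within $\varepsilon$ of a point where $\mathfrak M$ contains a vector of norm at most $\varepsilon$.

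*Remark 2.* Up to constants, this is the fixed-point residual of the preconditioned proximal iteration in [1]. Indeed, let $\Phi\succ0$, $\Phi d\in\mathfrak M(\varpi-d)$ and $u=\varpi-J_{\mathfrak M}\varpi$. Monotonicity gives $\langle\Phi d,d\rangle+\|u\|^2\le(1+\|\Phi\|)\|u\|\|d\|$, so $\|d\|$ and $\|u\|$ are comparable.

### B. The anchored subgradient recursion

Each player picks $x_{i,0}\in\mathrm{int}\,\Omega_i$, and we set $\varpi_0=\mathrm{col}(\mathbf x_0,0,0)$. The recursion keeps two copies of the variables: an iterate $y_k$ and an anchor $r_k$.

---
**Algorithm 1 (one pass).** The inputs are a point $y_0=r_0\in C$, a number $\rho\in[0,1)$, and scales $\gamma_0>\gamma_1>\dots>\gamma_T=1$. Put
$$\theta_k=1-\gamma_{k+1}/\gamma_k,\qquad \alpha_k=\theta_k\gamma_{k+1}.$$
For $k=0,\dots,T-1$:

**Step 1 (mixing).** $w_k=(1-\theta_k)y_k+\theta_kr_k$ and $\hat w_k=(1-\rho)w_k+\rho\varpi_0$.

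**Step 2 (evaluation).** Choose any $h_k\in\mathfrak A\hat w_k$.

**Step 3 (update).** $y_{k+1}=P_C(w_k-\alpha_kh_k)$ and $r_{k+1}=(1-\theta_k)r_k+\theta_kw_k$.

The output is $r_T$.

---

The points $y_k,r_k,w_k,\hat w_k$ all lie in $C$. If $\rho>0$, the decision part of $\hat w_k$ lies in $\mathrm{int}\,\bar\Omega$, so Step 2 is well defined. We use $\rho=0$ only when $\bar\Omega\subset\mathrm{dom}\,\partial F$.

Steps 1 and 3 are local because $C$ is a product. In Step 2, write $\hat w_k=\mathrm{col}(\mathbf x,\mathbf Z,\bar\lambda)$. Player $i$ takes $g_i\in\partial_if_i(x_i,\mathbf x_{-i})$, and its part $h_{i,k}$ of $h_k$ consists of
$$g_i+A_i^\top\lambda_i,\qquad \lambda_j-\lambda_i\ \text{ for each edge } i\to j,\qquad b_i-A_ix_i-\sum_lV_{il}z_l .$$
One exchange with the neighbours suffices to compute these.

### C. The complete algorithm

To obtain a convergent sequence, we restart the recursion with growing lengths. A common threshold $\Gamma$, initially $1$, adapts to the unknown size of the subgradients.

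---
**Algorithm 2.** For stages $s=1,2,\dots$:

**Step 1 (pass).** Run Algorithm 1 from $\varpi_{s-1}$ with
$$T=\Gamma^2s^24^s,\qquad \rho=4^{-s},\qquad \gamma_k=2^{\,s(1-k^2/T^2)}.$$

**Step 2 (safeguard).** Player $i$ raises a flag if $\|h_{i,k}\|>\Gamma$ for some $k$ in this pass. The flags are spread by $N-1$ one-bit exchanges between neighbours. If any flag was raised, all players double $\Gamma$, discard the pass and return to Step 1.

**Step 3 (report).** Set $\varpi_s=r_T$.

---

*Remark 3.* No pass solves a subgame or ends by an accuracy test. Its length is known when it starts. The safeguard resembles the expanding truncations of stochastic approximation [19]. Theorem 1 shows that it can be omitted when the subgradients grow at most linearly.

## V. Convergence analysis

Assumptions 1 and 2 hold throughout this section. We first estimate one pass, then prove convergence of Algorithm 2, and finally identify the optimal rate.

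### A. Estimates for one pass

Fix $h^0\in\mathfrak M\varpi_0$ and let $H=\|h^0\|$.

**Lemma 2.** Let $\varpi^*\in\mathrm{zer}\,\mathfrak M$. In Algorithm 1, put
$$U_k=\max\{\|y_k-\varpi^*\|^2,\|r_k-\varpi^*\|^2\},\qquad B=\max_{k<T}\|w_k-\varpi_0\|.$$
Then $\|w_k-\varpi^*\|^2\le U_k$, and
$$U_{k+1}\le U_k+\alpha_k^2\|h_k\|^2+2\rho\alpha_kH\|w_k-\varpi_0\|,\tag{3}$$
$$\mathrm{res}(r_T)\le\frac{2\|r_0-\varpi^*\|}{\gamma_0}+2\rho B+\Big(\sum_{k<T}\theta_k^2\|h_k\|^2+2\rho BH\Big)^{1/2}.\tag{4}$$

**Proof:** Take any $\zeta$ and $u\in\mathfrak M\zeta$. Then $\zeta\in C$. Since $h_k\in\mathfrak M\hat w_k$ and $\hat w_k-\varpi_0=(1-\rho)(w_k-\varpi_0)$, monotonicity gives
$$\langle h_k-u,\hat w_k-\zeta\rangle\ge0,\qquad\langle h_k-h^0,w_k-\varpi_0\rangle\ge0.$$
Using $w_k-\hat w_k=\rho(w_k-\varpi_0)$, we obtain
$$\langle h_k-u,w_k-\zeta\rangle\ge\rho\langle h^0-u,w_k-\varpi_0\rangle.$$
As $P_C$ is nonexpansive, it follows that
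$$\begin{aligned}\|y_{k+1}-\zeta\|^2\le{}&\|w_k-\zeta\|^2-2\alpha_k\langle u,w_k-\zeta\rangle+\alpha_k^2\|h_k\|^2\\&+2\rho\alpha_k(H+\|u\|)\|w_k-\varpi_0\|.\end{aligned}\tag{5}$$
Both $w_k$ and $r_{k+1}$ are convex combinations of $y_k$ and $r_k$, so their squared distances to $\varpi^*$ are at most $U_k$. Taking $(\zeta,u)=(\varpi^*,0)$ in (5) proves (3).

For (4), take $\zeta=J_{\mathfrak M}r_T$ and $u=r_T-\zeta$, so that $\|u\|=\mathrm{res}(r_T)$. Define
$$\Delta_k=\|y_k-\zeta\|^2-\|r_k-\zeta\|^2,\qquad L_k=\frac{\Delta_k}{\gamma_k^2}+\frac{2\langle u,r_k-\zeta\rangle}{\gamma_k}.$$
The updates give
$$w_k-r_{k+1}=(1-\theta_k)^2(y_k-r_k),\qquad w_k+r_{k+1}=y_k+r_k-\theta_k^2(y_k-r_k).$$
Hence
$$\|w_k-\zeta\|^2-\|r_{k+1}-\zeta\|^2=(1-\theta_k)^2\big(\Delta_k-\theta_k^2\|y_k-r_k\|^2\big)\le\frac{\gamma_{k+1}^2}{\gamma_k^2}\Delta_k.\tag{6}$$
Since $\gamma_{k+1}=(1-\theta_k)\gamma_k$, we also have
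$$\frac{\alpha_k}{\gamma_{k+1}^2}(w_k-\zeta)=\frac{r_{k+1}-\zeta}{\gamma_{k+1}}-\frac{r_k-\zeta}{\gamma_k},\qquad\frac{\alpha_k}{\gamma_{k+1}^2}=\frac1{\gamma_{k+1}}-\frac1{\gamma_k}.\tag{7}$$
Subtract $\|r_{k+1}-\zeta\|^2$ from (5), divide by $\gamma_{k+1}^2$, and apply (6) and (7). This yields
$$L_{k+1}\le L_k+\theta_k^2\|h_k\|^2+2\rho B(H+\|u\|)\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big).$$
At the last index, $L_T=\|y_T-\zeta\|^2+\|u\|^2\ge\|u\|^2$. At the first, $\Delta_0=0$ and $\langle u,\zeta-\varpi^*\rangle\ge0$, so $L_0\le2\|u\|\|r_0-\varpi^*\|/\gamma_0$. Summation gives
$$\|u\|^2\le\Big(\frac{2\|r_0-\varpi^*\|}{\gamma_0}+2\rho B\Big)\|u\|+\sum_{k<T}\theta_k^2\|h_k\|^2+2\rho BH.$$
For $a,b\ge0$, the inequality $t^2\le at+b$ implies $t\le a+\sqrt b$. This proves (4). $\square$

### B. Convergence of Algorithm 2

A *round* is one iteration of Algorithm 1 or one exchange of flags. Rounds in discarded passes are counted.

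**Theorem 1.** Let Assumptions 1 and 2 hold, with either type of constraint and any choice of subgradients.

(i) Every stage of Algorithm 2 ends. The points $\varpi_s$ converge to some $\varpi^*=\mathrm{col}(\mathbf x^*,\mathbf Z^*,\mathbf 1_N\otimes\lambda^*)\in\mathrm{zer}\,\mathfrak M$, where $\mathbf x^*$ is a variational GNE. Moreover, $\mathrm{res}(\varpi_s)=O(2^{-s})$.

(ii) Suppose $\partial F$ is bounded on bounded subsets of $\mathrm{int}\,\bar\Omega$. Then only finitely many passes are discarded, and the whole sequence of evaluation points $\hat w_k$ converges to $\varpi^*$. After $k$ rounds, the last reported point has residual $O(\ln k/\sqrt k)$.

(iii) Suppose that, for some $L$, we have $\|g\|\le L(1+\|\mathbf x\|)$ for all $\mathbf x\in\mathrm{int}\,\bar\Omega$ and $g\in\partial F(\mathbf x)$. Then (i) and (ii) also hold with the safeguard deleted and $\Gamma=1$.

**Proof:** *Step-sizes.* In stage $s$, put $a=s\ln2$. Then $\theta_k\le\ln(\gamma_k/\gamma_{k+1})=a(2k+1)/T^2$. With $t=(k+1)/T$, this gives
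$$\alpha_k\le\frac{2^s}{T}\,2at\,e^{-at^2}\le\frac{2^s}{T}\sqrt{2a/e}\le\frac{2^s\sqrt s}{T}.$$
Also $\alpha_k\le\gamma_k-\gamma_{k+1}$, so $\sum_k\alpha_k\le2^s$. Using $\sum_{k<T}(2k+1)^2\le4T^3/3$, we get
$$\Gamma^2\sum_k\theta_k^2\le4^{-s},\qquad\sum_k(\Gamma^2\alpha_k^2+\rho\alpha_k)\le\delta_s:=s^{-3/2}+2^{-s}.\tag{8}$$

*Boundedness.* Fix any zero $\varpi^*$. At an iteration where no player exceeds the threshold,
$$\|h_k\|^2\le c_1\Gamma^2(1+U_k)\tag{9}$$
with $c_1=N$. We also have $\|w_k-\varpi_0\|\le\sqrt{U_k}+\|\varpi^*-\varpi_0\|$. Thus (3) and (9) imply
$$1+U_{k+1}\le(1+U_k)\big(1+c_2(\Gamma^2\alpha_k^2+\rho\alpha_k)\big),$$
where $c_2$ is independent of $k$, $s$ and $\Gamma$. By (8),
$$1+U_k\le e^{c_2\delta_s}\big(1+\|\varpi_{s-1}-\varpi^*\|^2\big).\tag{10}$$
This holds for all $k\le T$ in an accepted pass. In a discarded pass, it holds up to and including the first index at which the threshold is exceeded. Since $\sum_s\delta_s<\infty$, all these $U_k$ have a common bound. The corresponding $w_k$ therefore lie in one compact set $\mathcal B\subset C$.

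*Every stage ends.* Fix $s$. The decision parts of the points of $(1-\rho)\mathcal B+\rho\varpi_0$ form a compact subset of $\mathrm{int}\,\bar\Omega$. By (F3), $\mathfrak A$ is bounded on $(1-\rho)\mathcal B+\rho\varpi_0$ by some number $\Gamma_s$. Once $\Gamma\ge\Gamma_s$, there can be no first index at which the threshold is exceeded. Hence a pass is accepted after finitely many doublings.

*Convergence.* Apply (4) to the accepted pass of stage $s$. The quantities $\|r_0-\varpi^*\|$, $B$ and $U_k$ are bounded uniformly in $s$. By (8) and (9), $\sum_k\theta_k^2\|h_k\|^2=O(4^{-s})$. Since $\gamma_0=2^s$ and $\rho=4^{-s}$, we obtain $\mathrm{res}(\varpi_s)=O(2^{-s})$.

The bounded sequence $\{\varpi_s\}$ therefore has a cluster point in $\mathrm{zer}\,\mathfrak M$. Take this point as $\varpi^*$ in (10). The nonnegative sequence $\ln(1+\|\varpi_s-\varpi^*\|^2)$ increases by at most $c_2\delta_s$ at step $s$, so it converges. A subsequence tends to zero, and hence $\varpi_s\to\varpi^*$. Lemma 1 completes (i).

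*Part (ii).* Now $\Gamma_s$ can be chosen independently of $s$, so $\Gamma$ is doubled only finitely often. By (10), $\max_kU_k\to0$ as $s\to\infty$. Since $\rho\to0$, the evaluation points converge to $\varpi^*$.

Stage $s$ is completed within $c_3s^24^s$ rounds from the start, for some constant $c_3$. If $s$ is the last stage completed after $k$ rounds, then $4^s\le k\le c_3(s+1)^24^{s+1}$. Therefore $2^{-s}=O(\ln k/\sqrt k)$.

*Part (iii).* We have $\|\hat w_k\|\le\|\varpi_0\|+\|\varpi^*\|+\sqrt{U_k}$. Linear growth then gives (9) at every iteration, with $\Gamma=1$ and another constant $c_1$. The safeguard was used only to ensure (9), so the same proof applies. $\square$

*Remark 4.* By (F3), the hypothesis of (ii) is automatic if $\bar\Omega\subset\mathrm{int}(\mathrm{dom}\,\partial F)$. It allows arbitrary growth at infinity. Part (i) also allows subgradients that blow up at the boundary of $\bar\Omega$.

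### C. The optimal rate

When the number of evaluations is prescribed, one pass is enough.

**Theorem 2.** Let $\bar\Omega\subset\mathrm{dom}\,\partial F$ and $T\ge2$. Run Algorithm 1 with $\rho=0$ and $\gamma_k=T^{(1-k/T)/2}$. If $\mathrm{dist}(r_0,\mathrm{zer}\,\mathfrak M)\le R$ and $\max_k\|h_k\|\le G$, then
$$\mathrm{res}(r_T)\le\frac{G\ln T+4R}{2\sqrt T}.$$

**Proof:** Here $\gamma_0=\sqrt T$ and $\theta_k\le\ln T/(2T)$. Substitute these into (4). $\square$

We next show that this bound is asymptotically exact, even without coupling constraints. In that case there are no multipliers or edge variables. Let $\mathcal C(G,R)$ be the class of such games, with any number of players, that satisfy Assumption 1 and the following conditions:

- $\Omega_i=\mathbf R^{n_i}$ for every $i$, so that $\mathfrak M=\partial F$;
- every element of every $\partial F(\mathbf x)$ has norm at most $G$;
- some NE has norm at most $R$.

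A *$T$-query method* is a deterministic rule that chooses $T$ profiles adaptively, receives an element of $\partial F$ at each, and outputs a profile. It may be centralized, use unlimited computation, and know $G$, $R$ and the dimensions. Let $\mathcal R_T$ be the infimum, over these methods, of the worst-case residual of the output on $\mathcal C(G,R)$.

**Theorem 3.** Fix $G,R>0$. For all sufficiently large $T$,
$$\frac{G(\ln T-5\ln\ln T)}{2\sqrt T}\le\mathcal R_T\le\frac{G\ln T+4R}{2\sqrt T}.$$
In particular, $\sqrt T\,\mathcal R_T/\ln T\to G/2$. The lower bound already holds for games with $2T+2$ players, scalar decisions and a continuous pseudo-gradient.

The upper bound is Theorem 2 with $r_0=0$. The lower bound is proved in the Appendix.

## VI. Application examples

In the task allocation game of [1], decisions lie in boxes and each cost is a piecewise quadratic function plus a smooth price term. Its subgradients are bounded. Theorem 1(iii) therefore applies whenever the parameters satisfy Assumptions 1 and 2.

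For an example with non-Lipschitz coupling, take two scalar players with the shared constraint $x_2\le x_1$ and costs
$$f_1=|x_1-x_2|^{3/2}+x_1x_2+|x_1|,\qquad f_2=|x_1-x_2|^{3/2}-x_1x_2 .$$
The PS is the subdifferential of $|x_1-x_2|^{3/2}+|x_1|$ plus a skew-symmetric map, so it is maximally monotone. The origin solves (2) with $\lambda=0$. Near it, neither player's subgradient is Lipschitz in the rival's decision, so the Lipschitz hypotheses of [5]–[7] fail. Theorem 1(iii) applies.

Now restrict to $\Omega_i=[0,\infty)$ and add $-\sqrt{x_i}$ to $f_i$. Then $\mathbf x=(1,1)$ and $\lambda=3/2$ solve (2). The subgradients are unbounded near the boundary, and Theorem 1(i) still gives convergence.

## VII. Conclusions

Variational GNEs of maximally monotone games can be computed over a network from single subgradients, without a subgame solver or any Lipschitz condition. With bounded subgradients, the optimal proximal residual after $T$ evaluations is asymptotic to $G\ln T/(2\sqrt T)$.

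Our step-sizes follow a schedule, whereas the outer step-sizes of [1] are constant. The rate in Theorem 1 concerns the reported points, and the exact constant requires a prescribed $T$. The lower bound uses a growing number of players and does not cover randomized methods or best-response oracles. Determining the constant in those models is left for future work.

## Appendix

We prove the lower bound with a resisting oracle in the sense of Nemirovski and Yudin [20]. Its answers are selected by the following form of the Debrunner–Flor extension argument [21].

**Lemma 3.** Let $q$ be a continuous quadratic form on a real Hilbert space. Let $a_0,\dots,a_J$ satisfy $q(a_j-a_l)\ge0$ for all $j,l$. For a probability vector $p$, put $\bar a(p)=\sum_jp_ja_j$. Suppose $b(p)$ is continuous in $p$ and $q(b(p)-\bar a(p))\ge0$ for all $p$. Then some $p$ satisfies $q(b(p)-a_j)\ge0$ for every $j$.

**Proof:** For every $p$,
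$$\sum_jp_j\,q(b(p)-a_j)=q(b(p)-\bar a(p))+\tfrac12\sum_{j,l}p_jp_l\,q(a_j-a_l)\ge0.$$
Let $v_j(p)=\max\{0,-q(b(p)-a_j)\}$. If the conclusion fails, $p\mapsto v(p)/\sum_jv_j(p)$ is a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point. There, $q(b(p)-a_j)<0$ whenever $p_j>0$, which contradicts the displayed inequality. $\square$

**Proof of the lower bound in Theorem 3:** Replacing a pseudo-gradient $F$ by $GF(\cdot/G)$ multiplies its bound, its zeros and its residuals by $G$. We may thus assume $G=1$. Put
$$\eta=\frac{R}{2\sqrt T},\qquad\mu=\frac{\ln^2T}{\sqrt T}.$$
Take $T$ large enough that $\eta\le1$, $\mu<1$ and $\eta^2T+2\eta\le R^2$. Fix a $T$-query method on $\mathbf R^N$, with $N=2T+2$.

*1) Records.* We successively choose orthonormal vectors $e_1,\dots,e_{T+1}$ and numbers $\kappa_1,\dots,\kappa_{T+1}\in[\mu,1]$. For $\tau\in(\mu,1)$, let $\Pi_\tau$ be the orthogonal projection onto the span of those $e_i$ chosen so far that have $\kappa_i>\tau$. Let $\ell(g)=\sum_{i\le T}\langle g,e_i\rangle$, again over the vectors chosen so far. Later choices do not change $\Pi_\tau g$ or $\ell(g)$ for $g$ in the current span.

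A *record* is a tuple $a=(\mathbf x,g,\psi,S)\in(\mathbf R^N)^3\times L^2(\mu,1)$. Its first two entries are a profile and the value assigned to it. The last two are auxiliary. Norms of functions are $L^2(\mu,1)$ norms. Define
$$q(a)=\langle\mathbf x,g\rangle-\eta\|\psi\|^2+\eta\|S\|^2.$$
We start from the auxiliary record $a_0=(0,0,0,S_0)$, with $S_0\equiv1$, which is never used as an answer. We construct $a_1,\dots,a_{T+1}$ with three properties.

- **(P1)** For $j\ge1$: $g_j\in\mathrm{span}(e_1,\dots,e_j)$, $\|g_j\|\le1$, $\psi_j=\sum_i\sqrt{\kappa_i}\langle g_j,e_i\rangle e_i$, and $S_j(\tau)=\|\Pi_\tau g_j\|$.
- **(P2)** For $j,l\ge0$: $q(a_j-a_l)\ge0$.
- **(P3)** For $0\le j\le T$: $\ell(g_j)\ge\int_\mu^1(1-S_j(\tau))\,d\tau/\tau$.

For a convex combination $\bar a(p)=(\bar{\mathbf x},\bar g,\bar\psi,\bar S)$ of the existing records, put
$$D(\tau)=\bar S(\tau)-\|\Pi_\tau\bar g\|,\qquad\bar c=\sqrt{1-\|\bar g\|^2}.$$
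Every record, including $a_0$, satisfies $\|\Pi_\tau g\|\le S(\tau)$ and $S(\tau)^2+\|(I-\Pi_\tau)g\|^2\le1$. Both conditions are convex. Consequently,
$$\bar S(\tau)^2\le\|\Pi_\tau\bar g\|^2+\bar c^2,\qquad0\le D(\tau)\le\bar c.\tag{11}$$

*2) Answering query $t\le T$.* Let $\mathbf x_t$ be the query. Choose a unit vector $e_t$ orthogonal to $\mathbf x_1,\dots,\mathbf x_t$ and $e_1,\dots,e_{t-1}$. For each convex combination of $a_0,\dots,a_{t-1}$, put
$$c=\min\{\bar c,\ \|D\|/\sqrt\mu\}.$$
If $c>0$, let $\kappa\in[\mu,1]$ solve
$$c^2\kappa=\int_\kappa^1D(\tau)^2\,d\tau.\tag{12}$$
The left side minus the right side is strictly increasing in $\kappa$, nonpositive at $\mu$ and positive at $1$. Hence the solution exists, is unique, and is continuous in $p$ where $c>0$. If $c=0$, then $D=0$ almost everywhere by (11), and we take $\kappa=\mu$, which also satisfies (12). Note that $\kappa>\mu$ forces $c=\bar c$.

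Define
$$b(p)=\big(\mathbf x_t,\ \bar g+ce_t,\ \bar\psi+c\sqrt\kappa\,e_t,\ S\big),\qquad S(\tau)=\big(\|\Pi_\tau\bar g\|^2+c^2\mathbf 1_{\{\tau<\kappa\}}\big)^{1/2}.$$
This map is continuous. At points where $c=0$, continuity holds because the effect of $\kappa$ on $b(p)$ is $O(c)$.

The vector $e_t$ is orthogonal to $\mathbf x_t-\bar{\mathbf x}$, and $\bar S-S=D$ on $(\kappa,1)$. Thus (12) gives
$$q(b(p)-\bar a(p))=-\eta c^2\kappa+\eta\|S-\bar S\|^2\ge0.$$
Take $p$ from Lemma 3, set $a_t=b(p)$ and $\kappa_t=\kappa$, and answer $g_t$. Then (P1) and (P2) hold.

To verify (P3), note that $S\ge\bar S$ on $(\mu,\kappa)$ by (11). The Cauchy–Schwarz inequality and (12) give
$$\int_\mu^1(\bar S-S)\frac{d\tau}{\tau}\le\int_\kappa^1D\,\frac{d\tau}{\tau}\le(c^2\kappa)^{1/2}\kappa^{-1/2}=c.$$
Property (P3) is preserved by convex combinations, and $\ell(g_t)=\ell(\bar g)+c$. So (P3) holds for $a_t$.

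*3) The output.* Let $\hat{\mathbf x}$ be the method's output. Choose a unit vector $e_{T+1}$ orthogonal to $\hat{\mathbf x}$, to all queries and to $e_1,\dots,e_T$. This is possible since $N=2T+2$. Put $\kappa_{T+1}=\mu$. For each convex combination of $a_0,\dots,a_T$, define
$$c=\sqrt{\eta/2}\,\|D\|,\qquad u=\bar g+ce_{T+1},$$
$$b(p)=\big(\hat{\mathbf x}-u,\ u,\ \bar\psi+c\sqrt\mu\,e_{T+1},\ \bar S-D\big).$$
This map is continuous, and $c\le\bar c$ by (11), so $\|u\|\le1$. Moreover,
$$q(b(p)-\bar a(p))=-(1+\eta\mu)c^2+\eta\|D\|^2\ge0.$$
Lemma 3 gives a record $a_{T+1}$ satisfying (P1) and (P2), with $\mathbf x_{T+1}+g_{T+1}=\hat{\mathbf x}$. From now on, $\bar g,\bar S,D,c,u$ refer to the vector $p$ selected in this step.

*4) A game consistent with the answers.* By (P1), for $j,l\ge1$,
$$\|\psi_j-\psi_l\|^2=\mu\|g_j-g_l\|^2+\int_\mu^1\|\Pi_\tau(g_j-g_l)\|^2d\tau\ge\mu\|g_j-g_l\|^2+\|S_j-S_l\|^2.$$
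Together with (P2), this gives
$$\langle\mathbf x_j-\mathbf x_l,g_j-g_l\rangle\ge\eta\mu\|g_j-g_l\|^2.\tag{13}$$

Define $\mathbf x^*=-\eta\sum_{i\le T}e_i-\sqrt{2\eta}\,e_{T+1}$, so that $\|\mathbf x^*\|\le R$. We claim that
$$\eta\|1-S_j\|^2\le-\langle\mathbf x^*,g_j\rangle\qquad(1\le j\le T+1).\tag{14}$$
Since $0\le S_j\le1$, we have $\|1-S_j\|^2\le\int_\mu^1(1-S_j)\,d\tau$. For $j\le T$, this is at most $\ell(g_j)$ by (P3). For $j=T+1$, the integral equals
$$\int_\mu^1(1-\bar S)\,d\tau+\int_\mu^1D\,d\tau\le\ell(\bar g)+\|D\|=\ell(\bar g)+c\sqrt{2/\eta}.$$
This proves (14).

Property (P2) for the pair $a_j,a_0$ gives $\langle\mathbf x_j,g_j\rangle\ge\eta\mu\|g_j\|^2-\eta\|1-S_j\|^2$. By (14),
$$\langle\mathbf x_j-\mathbf x^*,g_j\rangle\ge\eta\mu\|g_j\|^2.$$
Thus (13) still holds when $(\mathbf x^*,0)$ is added to the pairs $(\mathbf x_j,g_j)$, $j\ge1$.

Now go through a countable dense subset of $\mathbf R^N$, one point $\mathbf x$ at a time. Apply Lemma 3 to the finitely many pairs obtained so far. Use the form $\langle\mathbf x,g\rangle-\eta\mu\|g\|^2$, and let $b(p)$ be the new point paired with the $p$-average of the earlier values. This assigns a value in the unit ball to $\mathbf x$ and preserves (13).

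By (13), the resulting map is well defined, monotone and Lipschitz. It extends to a continuous monotone map $F$ on $\mathbf R^N$, which is therefore maximally monotone [18]. It satisfies $\|F\|\le1$, $F(\mathbf x^*)=0$ and $F(\mathbf x_j)=g_j$ for $1\le j\le T+1$. Give player $i$ the cost
$$f_i(x_i,\mathbf x_{-i})=\int_0^{x_i}F_i(\xi,\mathbf x_{-i})\,d\xi .$$
It is convex in $x_i$ because $F_i$ is nondecreasing in $x_i$. The game has pseudo-gradient $F$ and belongs to $\mathcal C(1,R)$. On this game, the method makes exactly the queries above and outputs $\hat{\mathbf x}$.

*5) The residual.* Since $\mathbf x_{T+1}+F(\mathbf x_{T+1})=\hat{\mathbf x}$, the residual is $\varepsilon=\|u\|$. Both $\|\bar g\|$ and $c$ are at most $\varepsilon$. Therefore
$$\|\bar S\|\le\|D\|+\|\bar g\|\le(\sqrt{2/\eta}+1)\,\varepsilon\le3\varepsilon/\sqrt\eta .$$
Averaging (P3) and using the Cauchy–Schwarz inequality twice,
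$$\sqrt T\,\varepsilon\ge\ell(\bar g)\ge\ln\frac1\mu-\int_\mu^1\bar S\,\frac{d\tau}\tau\ge\ln\frac1\mu-\frac{3\varepsilon}{\sqrt{\eta\mu}}.$$
Inserting the values of $\eta$ and $\mu$ gives
$$\sqrt T\,\varepsilon\ge\frac{\frac12\ln T-2\ln\ln T}{1+3\sqrt{2/R}\,/\ln T}=\tfrac12\ln T-2\ln\ln T-O(1).$$
For large $T$, this is at least $\tfrac12(\ln T-5\ln\ln T)$. $\square$

## References

[1] P. Yi and L. Pavel, "Distributed generalized Nash equilibria computation of monotone games via double-layer preconditioned proximal-point algorithms," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019; arXiv:1705.01624.

[2] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, 2010.

[3] P. Yi and L. Pavel, "An operator splitting approach for distributed generalized Nash equilibria computation," *Automatica*, vol. 102, 2019.

[4] M. Bianchi, G. Belgioioso and S. Grammatico, "Fast generalized Nash equilibrium seeking under partial-decision information," arXiv:2003.09335.

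[5] B. Franci, M. Staudigl and S. Grammatico, "Distributed forward-backward (half) forward algorithms for generalized Nash equilibrium seeking," arXiv:1910.13903.

[6] H. Ou, A. Themelis and P. Latafat, "An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity," arXiv:2609.15936.

[7] P. Latafat, T. Tatarenko and A. Bemporad, "Correcting best responses: Decision-dependent proximal point methods for monotone games," arXiv:2612.21003.

[8] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *J. Math. Anal. Appl.*, vol. 48, 1974.

[9] A. Kannan and U. V. Shanbhag, "Distributed computation of equilibria in monotone Nash games via iterative regularization techniques," *SIAM J. Optim.*, vol. 22, 2012.

[10] R. S. Burachik, C. Sagastizábal and B. F. Svaiter, "Bundle methods for maximal monotone operators," in *Ill-posed Variational Problems and Regularization Techniques*, Springer, 1999.

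[11] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[12] D. Davis and D. Drusvyatskiy, "Complexity of finding near-stationary points of convex functions stochastically," arXiv:1802.08556.

[13] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[14] A. Alacaoglu, "How to make the gradient mapping small for constrained stochastic min-max problems and beyond," arXiv:2609.08380.

[15] J.-H. Kim and A. Alacaoglu, "Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities," arXiv:2609.15257.

[16] G. Kornowski and O. Shamir, "On the complexity of finding small subgradients in nonsmooth optimization," arXiv:2209.10346.

[17] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096.

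[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[19] H.-F. Chen, *Stochastic Approximation and Its Applications*, Kluwer, 2002.

[20] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[21] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Arch. Math.*, vol. 15, 1964.
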